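# Online Shadow Tomography Needs log² m Copies, Even for Non-Adaptive Observables

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow tomography asks for the expectations of $m$ observables in an unknown quantum state, each up to error $\varepsilon$. For classical data $O(\varepsilon^{-2}\log m)$ samples suffice, whether a fixed list of queries is shown at once or one query at a time. We prove that no protocol that answers as it goes can reach this rate on quantum data. If the dimension is unrestricted, $\Omega(\varepsilon^{-2}\log^2 m)$ copies are necessary, even though the list is fixed in advance and the protocol has unlimited time and quantum memory. For lists made of $R\le\log m$ rounds of commuting observables we determine the copy complexity to be $\Theta(\varepsilon^{-2}R\log m)$. The proof combines fingerprinting with an uncertainty relation for nested random subspaces.

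## 1 Introduction

Shadow tomography is a basic task of quantum learning theory: it asks how often the same quantum data can be reused. Aaronson [1] introduced it and showed that $\mathrm{poly}(\log m,\log d,1/\varepsilon)$ copies of a $d$-dimensional state are enough. Whether the classical rate $O(\varepsilon^{-2}\log m)$ can be attained has been a central question since then, see for instance [3].

Many of the known protocols are *online*: they answer each observable before reading the next. This holds for [2,3] and for the protocols of Chen, O'Donnell, Pelecanos and Wright [7], which use
$$O\big(\min\{\varepsilon^{-3}\log m\sqrt{\log d},\ \varepsilon^{-2}\sqrt m\}\big)$$
copies and improve on the dimension-free bound of [16]. Recently [13] and [10] obtained the dimension-free bound $O(\varepsilon^{-2}\log^2m)$ in the *offline* setting, where the whole list is known at the start.

Much less is known about lower bounds. The bound $\Omega(\varepsilon^{-2}\min\{d^2,\log m\})$ of [1] never exceeds the classical rate. Stronger bounds hold for protocols without quantum memory [6]. As noted in [7], the only other known lower bounds for online protocols come from classical adaptive data analysis [11,15,17]. They require an adversary who chooses each query after seeing the earlier answers.

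This paper studies online protocols on *non-adaptive* lists, which are fixed beforehand but revealed gradually. Classically this setting is no harder than the offline one, since empirical means solve both. Any extra cost is therefore caused by measurement alone.

We show that such a cost exists, which settles in the negative whether online protocols can attain the classical rate. Our main result, in Section 3, is the lower bound
$$n=\Omega\big(\varepsilon^{-2}\log m\cdot\log\min\{m,\log d\}\big).$$
For large $d$ this is $\Omega(\varepsilon^{-2}\log^2m)$, and it survives if every answer may be delayed by $m/\log m$ steps. To our knowledge it is the first lower bound above $\varepsilon^{-2}\log m$ for non-adaptive observables and unrestricted collective measurements. Section 4 gives a matching protocol for lists with at most $\log m$ commuting rounds. We do not resolve the offline problem.

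The main obstacle is that a protocol can spread its measurements weakly over all copies and repair the damage later. In Section 2 we hide the information needed in later rounds inside a chain of random subspaces. We prove that a single copy can then leave a detectable trace in only a constant number of rounds on average. Fingerprinting shows that an accurate round needs traces of $\Omega(\varepsilon^{-2}\log m)$ copies, and comparing the two counts gives the result.

Several ingredients are borrowed. The tracing argument follows [5,8], with the weighted score of [14], and similar block families of queries appear in [5,15]. The link between measurement damage and privacy is due to [2]. Uncertainty relations for random bases were proved by net arguments in [12]. Information that is destroyed by measuring before a key is disclosed is the theme of [4,9]. Giving each sample its own key is a device from [11,17].

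## 2 Online shadow tomography and nested random subspaces

We write $[n]=\{1,\dots,n\}$, use $\log$ for the base two logarithm, and let $\|\cdot\|$ denote the Euclidean or operator norm. An observable is a matrix $0\preceq A\preceq I$. A POVM is a family of positive semidefinite matrices that sum to $I$.

**Definition 1.** An *online protocol* receives $n$ copies of a state $\rho$ on $\mathbb C^d$. At step $t\in[m]$ it is given an observable $A_t$, applies an arbitrary quantum instrument to its memory, and outputs a number $\hat\mu_t$. It is *$\varepsilon$-accurate* if, for every $\rho$ and every fixed list $A_1,\dots,A_m$,
$$\Pr\big[\,|\hat\mu_t-\operatorname{tr}(A_t\rho)|\le\varepsilon\ \text{ for all }t\,\big]\ge 2/3 .$$

We assume that the instruments depend measurably on the observables. Our lower bound applies to the larger class of *round protocols*. Here the list is cut into $R$ consecutive rounds of known lengths, and the protocol reads a whole round before answering it.

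We use only one property of such protocols. The answers to rounds $1,\dots,r$ are the outcome of a POVM that depends only on the observables of these rounds, and this POVM is a marginal of the POVM that gives all the answers.

### 2.1 Nested random subspaces

The construction repeats one step: draw a random basis of the current subspace and keep some of its vectors.

**Definition 2.** Let $d_0\ge d_1\ge\dots\ge d_R\ge1$, and let $T_r\subseteq[d_{r-1}]$ have size $d_r$. Let $J_r:\mathbb C^{d_r}\to\mathbb C^{d_{r-1}}$ be the embedding onto the coordinates in $T_r$. Let $U_1,\dots,U_R$ be independent Haar unitaries, with $U_r$ acting on $\mathbb C^{d_{r-1}}$. Set $W_0=I$ and
$$W_r=W_{r-1}U_rJ_r,\qquad |r,z\rangle=W_{r-1}U_re_z\quad(z\in[d_{r-1}]).$$
The *nested random subspaces* are the ranges of the projectors
$$Q_r=W_rW_r^*=\sum_{z\in T_r}|r,z\rangle\langle r,z| .$$
The *innermost state* is $\sigma=Q_R/d_R$.

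Write $\mathbb E_r$ for expectation conditional on $U_1,\dots,U_r$. Since $\mathbb E[U_rJ_rJ_r^*U_r^*]=(d_r/d_{r-1})I$, we have
$$\mathbb E_r[\sigma]=Q_r/d_r. \tag{1}$$
Thus, to someone who knows only the first $r$ bases, $\sigma$ looks like $|r,z\rangle$ for a uniformly random $z\in T_r$. The next lemma limits how often a measurement can locate this $z$ in a small set.

**Lemma 1.** *Fix $T_1,\dots,T_R$. Let $\mathcal A_1,\dots,\mathcal A_R$ be finite sets, and fix $S_r(a)\subseteq T_r$ for each $a\in\mathcal A_r$. Suppose that*
$$\sum_{r}\max_{a\in\mathcal A_r}|S_r(a)|\le d_R\qquad\text{and}\qquad\sum_r\ln|\mathcal A_r|\le d_R .$$
*Let $(F_{\mathbf a})$, $\mathbf a\in\prod_r\mathcal A_r$, be a POVM on $\mathbb C^{d_0}$ that depends on $U_1,\dots,U_R$. Suppose that each marginal $F^{(r)}_a=\sum_{\mathbf a:\,a_r=a}F_{\mathbf a}$ depends only on $U_1,\dots,U_r$. Then*
$$\sum_{r=1}^R p_r\le 26,\qquad\text{where}\quad p_r=\frac1{d_r}\,\mathbb E\sum_{a\in\mathcal A_r}\ \sum_{z\in S_r(a)}\langle r,z|F_a^{(r)}|r,z\rangle .$$

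The first hypothesis has a simple reading. The innermost subspace is a random code inside the $r$-th one, with $\log(d_r/d_R)$ qubits of redundancy. Locating $z$ in a set of size at most $d_R$ extracts at least that many bits.

### 2.2 Nested subspaces for online shadow tomography

Each round will encode a classical distribution. For $\theta\in[-\alpha,\alpha]^{M\times k}$ with $\alpha\le1/2$, define a distribution on points $x=(j_i,s_i)_{i\in[M]}\in([k]\times\{\pm1\})^M$ by
$$P_\theta(x)=\prod_{i=1}^M\frac{1+s_i\theta_{ij_i}}{2k}.$$
For $i\in[M]$ and $u\in\{\pm1\}^k$ let $q_{i,u}(x)=\mathbf 1[s_i=u_{j_i}]$. If $\theta_i$ denotes the $i$-th row of $\theta$, then
$$\mathbb E_{P_\theta}[q_{i,u}]=\frac12+\frac{\langle u,\theta_i\rangle}{2k}. \tag{2}$$

Given integers $R,k\ge1$ and $0<\varepsilon\le1/200$, we set
$$\alpha=\frac1{2\lfloor 1/(200\varepsilon)\rfloor},\qquad n_0=\frac{Rk}{\alpha^2},\qquad h=10R+4\lceil\log n_0\rceil+29,$$
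$$h_r=4^{R-r}h,\qquad M_r=\frac{h_r}{4\alpha^2},\qquad\mathcal X_r=([k]\times\{\pm1\})^{M_r},\qquad d_0=2^{2h_1}|\mathcal X_1|,$$
$$m_0=2^k\sum_rM_r,\qquad N=\big\lceil 50n_0^2+320000\,\alpha^{-2}\ln(200m_0)\big\rceil .$$
Note that $100\varepsilon\le\alpha\le\min\{200\varepsilon,1/2\}$ and that every $M_r$ is an integer. Algorithm 1 draws the state and the entire list before the protocol starts.

> **Algorithm 1: A random instance with $R$ rounds**
>
> 1. Independently for each $r\in[R]$, draw a fair bit $\xi_r$ and a uniform $\theta_r\in[-\alpha,\alpha]^{M_r\times k}$. Call round $r$ *active* if $\xi_r=1$. Set $d_r=2^{-\xi_rh_r}d_{r-1}$.
> 2. Identify $[d_{r-1}]$ with $\mathcal X_r\times[L_r]$, where $L_r=d_{r-1}/|\mathcal X_r|$. Call the first component $x(z)$ of $z$ its *label*.
> 3. If round $r$ is inactive, set $c_r(x)=L_r$ for all $x$. If it is active, choose by a fixed rule integers $c_r(x)$ with sum $d_r$ and
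> $$\big\lfloor\min\{d_rP_{\theta_r}(x),L_r\}\big\rfloor\le c_r(x)\le L_r .$$
> 4. Independently for each $r$ and each *tag* $\nu\in[N]$, form $T^\nu_r$ by choosing $c_r(x)$ of the elements with label $x$ uniformly at random, for every $x$. Apply Definition 2 with independent unitaries $U^\nu_r$ to obtain $|r,z\rangle_\nu$, $Q_r^\nu$ and $\sigma^\nu$.
> 5. Output the state
> $$\rho=\frac1N\sum_\nu|\nu\rangle\langle\nu|\otimes\sigma^\nu .$$
> Round $r$ consists of the observables
> $$A_{r,i,u}=\sum_\nu|\nu\rangle\langle\nu|\otimes\sum_{z\in[d_{r-1}]}q_{i,u}(x(z))\,|r,z\rangle_\nu\langle r,z|_\nu,\qquad i\in[M_r],\ u\in\{\pm1\}^k .$$

Since $\sum_rh_r\le4h_1/3$, every $d_r$ is a multiple of $|\mathcal X_1|$, and
$$d_R\ge2^{2h_1/3}|\mathcal X_1|. \tag{3}$$
In particular $L_r$ is an integer. The choice in step 3 is possible because the lower bounds sum to at most $d_r$ and the upper bounds sum to $d_{r-1}\ge d_r$.

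There are $m_0$ observables in total. Those of round $r$ are commuting projectors, and they depend only on the unitaries $U_s^\nu$ with $s\le r$ and the sets $T_s^\nu$ with $s<r$.

## 3 Lower bounds for non-adaptive observables

We consider three settings. The first is a single round, which is a classical problem. The second is a sequence of commuting rounds, for which we show that the costs of the rounds add up. The third is an arbitrary list, where we also allow delayed answers. All proofs are given in the Appendix.

### 3.1 Case 1: A single round leaves traces of many samples

By (2), accurate answers yield a sign matrix $a\in\{\pm1\}^{M\times k}$ that is correlated with $\theta$. We measure the trace of a sample $x$ in $a$ by the score
$$\phi_\theta(x,a)=\frac1{\alpha M}\sum_{i=1}^M\Big(1-\frac{\theta_{ij_i}^2}{\alpha^2}\Big)\frac{s_i\,a_{ij_i}}{1+s_i\theta_{ij_i}} .$$
We clip it with $\chi(y)=\min\{1,\max\{y,0\}/8\}$, so that each sample counts at most once.

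**Lemma 2.** *Let $\alpha\le1/2$ and $n\le Mk$.*

1. *For all fixed $\theta,a$ and all $t\ge0$, we have $P_\theta\big(\phi_\theta(x,a)\ge t\big)\le e^{-t^2\alpha^2M/8}$.*
2. *Let $\theta$ be uniform on $[-\alpha,\alpha]^{M\times k}$ and let $x_1,\dots,x_n$ be independent samples from $P_\theta$. Let $a$ be drawn from these samples by a Markov kernel that does not depend on $\theta$. If $\mathbb E\langle a,\theta\rangle\ge\alpha Mk/20$, then*
$$\sum_{\ell=1}^n\mathbb E\,\chi\big(\phi_\theta(x_\ell,a)\big)\ge\frac{k}{6800\,\alpha^2}.$$

### 3.2 Case 2: The costs of commuting rounds add up

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $R,k\ge1$ be integers, let $0<\varepsilon\le1/200$, and put*
$$\Lambda=C\,5^R\varepsilon^{-2}\log^2(k/\varepsilon).$$
*If $m\ge2^k\Lambda$ and $\log d\ge\Lambda$, then $[m]$ can be cut into $R$ rounds so that every $\varepsilon$-accurate round protocol uses*
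$$n\ge c\,Rk/\varepsilon^2$$
*copies. This holds even if accuracy is required only when every round consists of commuting projectors.*

The two features of Algorithm 1 play different roles. The geometric decay of $M_r$ ensures that a strong trace in round $r$ outweighs the redundancy of all later rounds.

The inactive rounds defeat protocols that leave many weak traces instead. A score of order $2^{-g}$ carries about $4^{-g}h_r$ bits. This outweighs the later redundancy when the next $g$ rounds are inactive, which happens with probability $2^{-g}$. Spreading a measurement over $2^g$ times as many copies therefore saves nothing in expectation.

### 3.3 Case 3: Arbitrary lists and delayed answers

A protocol has *delay* $w$ if it may read $A_1,\dots,A_{\min\{t+w,m\}}$ before it outputs $\hat\mu_t$. Choosing $R$ and $k$ in Theorem 1 as large as the parameters allow gives our main result.

**Theorem 2.** *There are universal constants $c,D_0>0$ with the following property. Let $d\ge m$, let $D=\min\{m,\log d\}\ge D_0$, and let $D^{-1/3}\le\varepsilon\le1/200$. Then every $\varepsilon$-accurate online protocol uses*
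$$n\ge c\,\varepsilon^{-2}\log m\,\log D$$
*copies. For protocols with delay $w\ge1$, the same bound holds with $\min\{\log D,\,m/w\}$ in place of $\log D$.*

**Corollary 1.** *Let $m\ge D_0$, $d\ge2^m$ and $m^{-1/3}\le\varepsilon\le1/200$. Then every $\varepsilon$-accurate online protocol, even with delay $\lfloor m/\log m\rfloor$, uses at least $c\,\varepsilon^{-2}\log^2m$ copies.*

Consequently, any dimension-free protocol that improves on the order of the bound in [10,13] must read more than $m/\log m$ observables ahead.

## 4 A matching protocol for commuting rounds

Let $n_1=\lceil\ln(6m)/(2\varepsilon^2)\rceil$. The following elementary protocol discards its copies whenever commutativity fails.

> **Algorithm 2: Fresh copies for each commuting group**
>
> Start with a batch of $n_1$ copies. On receiving $A_t$:
>
> 1. If $A_t$ fails to commute with an observable already measured on the current batch, replace the batch by $n_1$ fresh copies.
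> 2. Perform the spectral measurement of $A_t$ on every copy of the batch and output the mean outcome.

Theorem 1 shows that this apparently wasteful protocol is optimal for up to $\log m$ rounds.

**Corollary 2.** *Under the assumptions of Corollary 1, let $1\le R\le\log m$. For lists that consist of at most $R$ consecutive groups of commuting observables, the copy complexity of online shadow tomography is $\Theta(\varepsilon^{-2}R\log m)$.*

We do not prove a matching upper bound for arbitrary lists. Nor does our construction give an offline lower bound above the classical rate. The observables of round $r+1$ reveal the subspaces $Q_r^\nu$, and with them approximate answers to round $r$.

## A Proofs

Section A.1 proves Lemma 1 and Section A.2 proves Lemma 2. Section A.3 combines them to prove Theorem 1. Section A.4 derives Theorem 2 and the corollaries.

We use twice the following consequence of Jensen's inequality. For finitely many random variables $Y_j$ and any $\lambda>0$,
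$$\mathbb E\max_jY_j\le\lambda^{-1}\ln\sum_j\mathbb E\,e^{\lambda Y_j}. \tag{4}$$

### A.1 Nested random subspaces

We first move the tests of all rounds into the innermost subspace. We then show that their sum has bounded norm there.

*Proof of Lemma 1.* Clearly $p_R\le1$, so it suffices to show that $\sum_{r<R}p_r\le25$. Define
$$\Pi_r(a)=\sum_{z\in S_r(a)}|r,z\rangle\langle r,z|,\qquad X_r(a)=\frac{d_r}{d_R}\,W_R^*\,\Pi_r(a)\,W_R .$$

**Step 1: moving the tests.** The projector $\Pi=\Pi_r(a)$ is determined by $U_1,\dots,U_r$ and satisfies $Q_r\Pi Q_r=\Pi$. We have
$$\mathbb E_r[Q_R\Pi Q_R]-\mathbb E_r[Q_R]\,\Pi\,\mathbb E_r[Q_R]=\mathbb E_r\big[(Q_R-\mathbb E_rQ_R)\,\Pi\,(Q_R-\mathbb E_rQ_R)\big]\succeq0 .$$
By (1), this gives $\Pi\preceq(d_r/d_R)^2\,\mathbb E_r[Q_R\Pi Q_R]$.

The matrix $F_a^{(r)}$ is positive semidefinite and is also determined by $U_1,\dots,U_r$. Hence
$$p_r\le\frac{d_r}{d_R^2}\,\mathbb E\sum_a\operatorname{tr}\big(F_a^{(r)}Q_R\Pi_r(a)Q_R\big)=\frac1{d_R}\,\mathbb E\sum_{\mathbf a}\operatorname{tr}\big(W_R^*F_{\mathbf a}W_R\,X_r(a_r)\big).$$
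The matrices $W_R^*F_{\mathbf a}W_R$ are positive semidefinite and their traces sum to $d_R$. Therefore
$$\sum_{r<R}p_r\le\mathbb E\max_{\mathbf a}\|X(\mathbf a)\|,\qquad\text{where}\quad X(\mathbf a)=\sum_{r<R}X_r(a_r). \tag{5}$$

**Step 2: one fixed direction.** Fix $\mathbf a$ and a unit vector $v\in\mathbb C^{d_R}$. Set $v_R=v$ and $v_{r-1}=U_rJ_rv_r$. Then $W_Rv=W_{r-1}U_rJ_rv_r$, so
$$d_R\,v^*X_r(a_r)v=d_r\sum_{z\in S_r(a_r)}|(J_rv_r)_z|^2 .$$
Conditional on $U_{r+1},\dots,U_R$, the vector $v_{r-1}$ is uniform on the unit sphere of $\mathbb C^{d_{r-1}}$. Thus $v_1,\dots,v_{R-1}$ are independent and uniform on their spheres.

Let $y$ be uniform on the unit sphere of $\mathbb C^p$, and let $y_S$ be its restriction to a set $S$ of coordinates. Write $y=G/\|G\|$ for a standard complex Gaussian vector $G$. The norm $\|G\|$ is independent of $y$, and $\mathbb E\|G\|^2=p$. Jensen's inequality gives
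$$\mathbb E\,e^{p\|y_S\|^2/2}\le\mathbb E\,e^{\|G_S\|^2/2}=2^{|S|}.$$
Applying this to each $v_r$ and using independence, we obtain
$$\mathbb E\exp\Big(\frac{d_R}2\,v^*X(\mathbf a)v\Big)\le2^{\sum_{r<R}|S_r(a_r)|}\le2^{d_R}.$$

**Step 3: all directions.** The unit sphere of $\mathbb C^{d_R}$ has a $1/4$-net $\mathcal N$ of size at most $9^{2d_R}$. Every positive semidefinite $X$ satisfies $\|X\|\le2\max_{v\in\mathcal N}v^*Xv$ (see [18]). There are at most $e^{d_R}$ values of $\mathbf a$, so (4) yields
$$\mathbb E\max_{\mathbf a}\|X(\mathbf a)\|\le2\cdot\frac2{d_R}\ln\big(e^{d_R}\,9^{2d_R}\,2^{d_R}\big)=4(1+2\ln9+\ln2)<25 .$$
Together with (5) this proves the lemma. ∎

### A.2 A single round

*Proof of Lemma 2.* Fix $\theta$ and $a$. Under $P_\theta$, the $M$ terms of the sum defining $\phi_\theta(x,a)$ are independent and lie in $[-2,2]$. They have mean zero, because
$$\sum_{s=\pm1}\frac{1+s\theta_{ij}}2\cdot\frac s{1+s\theta_{ij}}=0 .$$
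Hoeffding's lemma gives
$$\mathbb E\,e^{\lambda\phi_\theta(x,a)}\le e^{\lambda^2\tau/2}\quad(\lambda\in\mathbb R),\qquad\text{where}\quad\tau=\frac4{\alpha^2M}. \tag{6}$$
Part 1 follows by the Chernoff bound.

For part 2, write $\phi_\ell=\phi_\theta(x_\ell,a)$. We bound the first moment from below and the second moment from above.

The function $f_{ij}(\theta)=\mathbb E[a_{ij}\mid\theta]$ is a polynomial. Since the kernel does not depend on $\theta$,
$$\frac{\partial f_{ij}}{\partial\theta_{ij}}=\mathbb E\Big[a_{ij}\sum_\ell\frac{\partial\ln P_\theta(x_\ell)}{\partial\theta_{ij}}\ \Big|\ \theta\Big],\qquad\frac{\partial\ln P_\theta(x)}{\partial\theta_{ij}}=\mathbf 1[j_i=j]\,\frac{s_i}{1+s_i\theta_{ij}} .$$
The weight $1-\theta_{ij}^2/\alpha^2$ vanishes at $\pm\alpha$. Integration by parts therefore gives
$$\sum_\ell\mathbb E\phi_\ell=\frac1{\alpha M}\sum_{i,j}\mathbb E\Big[\Big(1-\frac{\theta_{ij}^2}{\alpha^2}\Big)\frac{\partial f_{ij}}{\partial\theta_{ij}}\Big]=\frac{2\,\mathbb E\langle a,\theta\rangle}{\alpha^3M}\ge\frac k{10\alpha^2}. \tag{7}$$

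Next let $\gamma$ be a standard real Gaussian independent of $x$. For fixed $\theta$ and $a$, (6) gives
$$\mathbb E\,e^{\phi_\theta(x,a)^2/(4\tau)}=\mathbb E\,e^{\gamma\,\phi_\theta(x,a)/\sqrt{2\tau}}\le\mathbb E\,e^{\gamma^2/4}=\sqrt2 .$$
Condition on $\theta$ and apply (4) over all $2^{Mk}$ sign matrices $a'$. Since $n\le Mk$,
$$\sum_\ell\mathbb E\phi_\ell^2\le\mathbb E\max_{a'}\sum_\ell\phi_\theta(x_\ell,a')^2\le4\tau\Big(Mk+\frac n2\Big)\ln2\le\frac{17k}{\alpha^2}. \tag{8}$$

Every real $y$ satisfies $y\le340\,\chi(y)+y^2/340$. Indeed, the first term suffices for $y\le340$ and the second for $y\ge340$. Combining this with (7) and (8),
$$\frac k{10\alpha^2}\le340\sum_\ell\mathbb E\chi(\phi_\ell)+\frac k{20\alpha^2},$$
which is the claim. ∎

### A.3 Commuting rounds

Fix a round protocol that uses $n$ copies and is $\varepsilon$-accurate on all outputs of Algorithm 1. We may assume that $n\le n_0$, since otherwise $n>Rk/(200\varepsilon)^2$ and the bound of Theorem 1 holds. The choice of $h$ gives
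$$n\le M_rk,\qquad3\cdot2^{-h/6}\le\frac1R,\qquad\eta:=2\cdot2^{-h/2}\le\frac{10^{-4}}{n_0^2}\le\frac\alpha{800}. \tag{9}$$

Let $\tilde P_r(x)=c_r(x)/d_r$. This is the law of the label of a uniform element of $T_r^\nu$. We first check that the rounding in Algorithm 1 is harmless.

**Lemma 3.** *If round $r$ is active, the total variation distance between $\tilde P_r$ and $P_{\theta_r}$ is at most $2\cdot2^{-h_r/2}\le\eta$.*

*Proof.* Write $P=P_{\theta_r}$ and $f(x)=|\mathcal X_r|P(x)$. Then
$$\mathbb E_Pf\le(1+\alpha^2)^{M_r}\le e^{h_r/4}\le2^{h_r/2},$$
so $P(f>2^{h_r})\le2^{-h_r/2}$ by Markov's inequality.

If $f(x)\le2^{h_r}$, then $d_rP(x)\le L_r$, and so $c_r(x)\ge d_rP(x)-1$. Hence
$$\sum_x\min\{\tilde P_r(x),P(x)\}\ge1-2^{-h_r/2}-|\mathcal X_r|/d_r .$$
By (3), $|\mathcal X_r|/d_r\le2^{-h_r/2}$. ∎

We now isolate the classical problem contained in one round.

**Experiment $r$.** Draw an instance by Algorithm 1 and a uniformly random tuple of distinct tags $\nu_1,\dots,\nu_n$. Independently for each $\ell$, draw $z_\ell$ uniformly from $T_r^{\nu_\ell}$ and put $x_\ell=x(z_\ell)$. Run rounds $1,\dots,r$ of the protocol on the input
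$$\bigotimes_{\ell=1}^n|\nu_\ell\rangle\otimes|r,z_\ell\rangle_{\nu_\ell}.$$
Define $a_r\in\mathcal A_r:=\{\pm1\}^{M_r\times k}$ as follows. Its $i$-th row is the vector $u$ for which the answer to $A_{r,i,u}$ is largest, with ties broken by a fixed rule.

**Observation 1.** *In Experiment $r$, replace the vector $|r,z_\ell\rangle_{\nu_\ell}$ by the state $\sigma^{\nu_\ell}$ for any set of copies $\ell$. This does not change the joint law of $(\xi,\theta)$, the answers in round $r$, and the labels of the remaining copies.*

To see this, condition on $(\xi,\theta)$, all sets $T^\nu_s$, the tags, and all $U_s^\nu$ with $s\le r$. The POVM for the first $r$ rounds is then fixed. Because the tags are distinct, the states $\sigma^{\nu_\ell}$ are independent. By (1) their means are $Q_r^{\nu_\ell}/d_r$, which are also the means of the pure states they replace. Outcome probabilities are linear in the state of each copy, and the claim follows.

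**Lemma 4.** *In Experiment $r$, the following hold conditional on $(\xi,\theta)$.*

1. *The labels $x_1,\dots,x_n$ are independent with law $\tilde P_r$. The answers are drawn from them by a Markov kernel that depends only on $(\xi_s,\theta_s)_{s<r}$.*
2. *If round $r$ is active, then with probability at least $0.64$ every answer in round $r$ is within $\alpha/80$ of the corresponding value $\mathbb E_{P_{\theta_r}}[q_{i,u}]$.*

*Proof.* Let $Z$ denote the sets $T_s^\nu$ with $s<r$ together with the unitaries $U_s^\nu$ with $s\le r$. It determines the observables of rounds $1,\dots,r$ and all vectors $|r,z\rangle_\nu$. The law of $Z$ and the number $L_r$ depend only on $(\xi_s,\theta_s)_{s<r}$.

The sets $T_r^\nu$ are independent of each other and of $Z$. Their law is invariant under permutations that preserve labels. Since the tags are distinct, the $z_\ell$ are independent with law $\tilde P_r\times\mathrm{Unif}[L_r]$, and they are independent of $Z$ and of the tags. The required kernel draws $Z$, the tags and the second components of the $z_\ell$, and then runs the protocol. This proves part 1.

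For part 2, consider first the true input $\rho^{\otimes n}$. Given $(\xi,\theta)$, the number $\operatorname{tr}(A_{r,i,u}\rho)$ is an average of $N$ independent variables in $[0,1]$. By (1), each has mean $\mathbb E_{\tilde P_r}[q_{i,u}]$. By Hoeffding's inequality, all these averages are within $\alpha/800$ of their means, except with probability at most
$$2m_0\,e^{-2N(\alpha/800)^2}\le1/100 .$$
Combine this with the accuracy of the protocol, Lemma 3 and (9). With probability at least $2/3-1/100$, every answer in round $r$ is within
$$\varepsilon+\frac\alpha{800}+\frac\alpha{800}\le\frac\alpha{80}$$
of $\mathbb E_{P_{\theta_r}}[q_{i,u}]$.

The state $\rho^{\otimes n}$ is the mixture of $\bigotimes_\ell|\nu_\ell\rangle\langle\nu_\ell|\otimes\sigma^{\nu_\ell}$ over independent uniform tags. Conditioning on distinct tags changes any probability by at most $n^2/(2N)\le1/100$. Observation 1, applied to all copies, transfers the bound to Experiment $r$. Finally, $2/3-2/100>0.64$. ∎

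We can now define what it means to trace a copy. Let $g_r$ be the largest $g\in\{0,\dots,R-r\}$ such that rounds $r+1,\dots,r+g$ are all inactive. Set $t_r=4\cdot2^{-g_r}$ and
$$p_{r,\ell}=\Pr\big[\,\xi_r=1\ \text{ and }\ \phi_{\theta_r}(x_\ell,a_r)\ge t_r\,\big],$$
where the probability is taken in Experiment $r$. We bound these numbers from above for each copy and from below for each round.

**Lemma 5.** *For every copy $\ell$ we have $\sum_rp_{r,\ell}\le26$.*

*Proof.* Condition on $(\xi,\theta)$, all sets $T_s^\nu$, the distinct tags, and the unitaries of all tags other than $\nu_\ell$. Run the whole protocol with each copy $\ell'\ne\ell$ in the state $|\nu_{\ell'}\rangle\langle\nu_{\ell'}|\otimes\sigma^{\nu_{\ell'}}$, and with copy $\ell$ in the state $|\nu_\ell\rangle\langle\nu_\ell|\otimes\omega$.

As a function of $\omega$, the law of $(a_1,\dots,a_R)$ is given by a POVM $(F_{\mathbf a})$ on $\mathbb C^{d_0}$. The states of the other copies are fixed by the conditioning. Hence the $r$-th marginal depends on the remaining randomness only through the observables of rounds $1,\dots,r$, that is, only through $U_1^{\nu_\ell},\dots,U_r^{\nu_\ell}$.

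For inactive rounds let $S_r(a)=\emptyset$. For active rounds let
$$S_r(a)=\{z\in T_r^{\nu_\ell}:\ \phi_{\theta_r}(x(z),a)\ge t_r\}.$$
We check the hypotheses of Lemma 1. Fix an active round $r$ and put $H=4^{-g_r}h_r=h_{r+g_r}$, so that $h\le H\le h_r$. Part 1 of Lemma 2 and Lemma 3 give
$$\frac{|S_r(a)|}{d_r}\le e^{-t_r^2h_r/32}+2\cdot2^{-h_r/2}=e^{-H/2}+2\cdot2^{-h_r/2}\le3\cdot2^{-H/2}.$$
Rounds $r+1,\dots,r+g_r$ are inactive, so
$$\log\frac{d_r}{d_R}\le\sum_{s>r+g_r}h_s\le\frac H3 .$$
Therefore $|S_r(a)|\le3\cdot2^{-H/6}d_R\le d_R/R$, by (9). Moreover, by (3),
$$\sum_r\ln|\mathcal A_r|\le\tfrac43kM_1\ln2\le(2k)^{M_1}\le d_R .$$

Lemma 1 now gives $\sum_rp_r\le26$ for every value of the conditioned variables. By Observation 1, applied to all copies except $\ell$, the average of $p_r$ over these variables is $p_{r,\ell}$. ∎

**Lemma 6.** *For every round $r$,*
$$\sum_\ell p_{r,\ell}\ge\frac{k}{2\cdot10^4\,\alpha^2}-n\,2^{-(R-r)-1}.$$

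*Proof.* Condition on $(\xi_s,\theta_s)_{s<r}$ and on $\xi_r=1$. This fixes the kernel of Lemma 4.

Suppose first that the kernel is fed samples from $P_{\theta_r}$ instead of $\tilde P_r$. By Lemma 3, for each $\theta_r$ this changes the joint law of samples and answers by at most $n\eta\le10^{-4}$ in total variation. So the event in part 2 of Lemma 4 still has probability at least $0.6$.

Write $\|\theta_r\|_1$ for the sum of the absolute values of the entries of $\theta_r$. On that event, (2) and the definition of $a_r$ give
$$\langle a_r,\theta_r\rangle\ge\|\theta_r\|_1-\alpha M_rk/20 .$$
In all cases $\langle a_r,\theta_r\rangle\ge-\|\theta_r\|_1$. Since $\mathbb E\|\theta_r\|_1=\alpha M_rk/2$,
$$\mathbb E\langle a_r,\theta_r\rangle\ge0.2\,\mathbb E\|\theta_r\|_1-\frac{\alpha M_rk}{20}=\frac{\alpha M_rk}{20}.$$
Thus part 2 of Lemma 2 applies.

The sum $\sum_\ell\chi(\phi_{\theta_r}(x_\ell,a_r))$ lies in $[0,n]$, so returning to samples from $\tilde P_r$ changes its expectation by at most $n^2\eta\le10^{-4}$. Using $k/\alpha^2\ge4$ and $\Pr[\xi_r=1]=1/2$, we obtain in Experiment $r$
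$$\sum_\ell\mathbb E\big[\xi_r\,\chi(\phi_{\theta_r}(x_\ell,a_r))\big]\ge\frac12\Big(\frac k{6800\,\alpha^2}-10^{-4}\Big)\ge\frac k{2\cdot10^4\,\alpha^2}. \tag{10}$$

It remains to compare $\chi$ with the random threshold. We claim that every real $y$ satisfies
$$\Pr[t_r\le y]\ge\chi(y)-2^{-(R-r)-1}. \tag{11}$$
This is clear for $y\le0$ and for $y\ge4$. Otherwise let $j=\lceil\log(4/y)\rceil$, so that $t_r\le y$ exactly when $g_r\ge j$. If $j\le R-r$, this event has probability $2^{-j}\ge y/8$. If $j>R-r$, then $y/8<2^{-(R-r)-1}$, and the right side of (11) is negative.

The threshold $t_r$ depends only on $\xi_{r+1},\dots,\xi_R$. By part 1 of Lemma 4, and because $\tilde P_r$ does not depend on these bits, $t_r$ is independent of $(\xi_r,\theta_r,x_\ell,a_r)$. Hence (11) gives
$$p_{r,\ell}\ge\mathbb E\big[\xi_r\,\chi(\phi_{\theta_r}(x_\ell,a_r))\big]-2^{-(R-r)-1}.$$
Summing over $\ell$ and using (10) completes the proof. ∎

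*Proof of Theorem 1.* By Lemmas 5 and 6,
$$26n\ge\sum_{r,\ell}p_{r,\ell}\ge\frac{Rk}{2\cdot10^4\,\alpha^2}-n .$$
Since $\alpha\le200\varepsilon$, this gives $n\ge10^{-11}Rk/\varepsilon^2$.

It remains to check the size of the instance. We have $h=O(R+\log(k/\varepsilon))$, and hence
$$M_1=O\big(5^R\varepsilon^{-2}\log(k/\varepsilon)\big).$$
The number of observables is $m_0\le\frac43\,2^kM_1$. Next, $\ln m_0=O(n_0)$ and $\alpha^{-2}\le n_0$, so $N=O(n_0^2)$ and $\log N=O(h)$. Since $h\le h_1\le M_1$, the dimension satisfies
$$\log(Nd_0)=O(M_1\log(2k)).$$
For a large enough constant $C$ we therefore have $m_0\le2^k\Lambda\le m$ and $\log(Nd_0)\le\Lambda\le\log d$. Embed the instance in $\mathbb C^d$ and fill the last round with zero matrices. ∎

### A.4 Arbitrary lists and the matching protocol

*Proof of Theorem 2 and Corollary 1.* Set
$$k=\big\lfloor\tfrac1{10}\log m\big\rfloor,\qquad R_*=\big\lfloor\tfrac1{10}\log_5D\big\rfloor .$$
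Both are positive when $D_0$ is large, and $k\le D$ because $d\ge m$. For any $R\le R_*$, the quantity $\Lambda$ of Theorem 1 satisfies
$$\Lambda\le C\,D^{1/10+2/3}\big(\tfrac43\log D\big)^2\le\tfrac14D^{9/10},$$
again when $D_0$ is large. Hence $\Lambda\le\log d$ and $2^k\Lambda\le m/4$. So Theorem 1 applies for every $R\le R_*$, both to lists of length $m$ and to lists of length $\lfloor m/2\rfloor$.

Every online protocol is a round protocol, so taking $R=R_*$ proves the first claim.

For delay $w$, take $R=\min\{R_*,\,1+\lfloor m/(2w)\rfloor\}$. Given a list of length $\lfloor m/2\rfloor$ in $R$ rounds, insert $w$ zero matrices after every round but the last, and pad with zeros to length $m$. The delayed protocol then answers each round before it reads the next, so it yields a round protocol. Theorem 1 proves the second claim.

Corollary 1 is the case $D=m$. ∎

*Proof of Corollary 2.* For the lower bound, apply Theorem 1 as above with $\min\{R,R_*\}$ rounds. Since $D=m$ and $R\le\log m$, this number is $\Omega(R)$.

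For the upper bound, consider Algorithm 2. A batch that is opened within a commuting group is kept at least until that group ends, so at most $R$ batches are used. All observables measured on one batch commute. Each answer is therefore distributed as the mean of $n_1$ independent variables in $[0,1]$ with expectation $\operatorname{tr}(A_t\rho)$. By Hoeffding's inequality, its error exceeds $\varepsilon$ with probability at most $2e^{-2n_1\varepsilon^2}\le1/(3m)$. A union bound shows that the protocol is $\varepsilon$-accurate with $Rn_1=O(\varepsilon^{-2}R\log m)$ copies. ∎
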